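# The range of the second-order bias in multivariate normal models with general parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patriota and Lemonte gave a matrix formula for the second-order bias of the maximum likelihood estimator in normal models whose mean and covariance share $p$ parameters. We study which biases this formula can produce when the Fisher information is given. For $n$ independent and identically distributed observations of any dimension, the second-order bias lies within $c_p/\sqrt{8n}$ standard errors of an explicit function of the information matrix and its first derivatives. We find the best constant $c_p$ for every $p$; it satisfies $p+1\le c_p\le\sqrt{p(p+3)}$. A leverage version covers regression models. Conversely, if the response dimension is unrestricted, any smooth information and bias functions that satisfy the inequality strictly come from a normal model near any given point. On a prescribed compact set the same holds with $p+1$ in place of $c_p$. We deduce the exact minimax error of corrections computed locally from the information alone. For $p\ge2$ we also construct models in which no data-free penalty on the likelihood reduces the largest second-order bias.

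## 1 Introduction

The maximum likelihood estimator (MLE) in a regular model has a bias of order $n^{-1}$, called the second-order bias. Its general expression involves third-order cumulants of log-likelihood derivatives, but in some important models much less is needed. In normal nonlinear regression with known covariance, the bias is determined by the Fisher information as a function of the parameter. In canonical exponential families, it is removed by adding a fixed penalty to the log-likelihood. It is natural to ask how much of this simplicity survives in general normal models.

Cox and Snell (1968) derived the general expression for the bias. Box (1971) and Cook et al. (1986) studied it in nonlinear regression, and Vasconcellos and Cordeiro (1997) treated multivariate heteroscedastic regression with separate mean and covariance parameters. Patriota and Lemonte (2009) allowed the mean and covariance to share parameters and wrote the bias as a weighted least-squares coefficient. They left open the connection with the preventive method of Firth (1993). Kosmidis and Firth (2009) showed that, in generalized linear models, this method need not correspond to a penalized likelihood.

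There is also a geometric literature. Amari (1985) expressed the bias through the information metric and the skewness tensor of the score. Oller and Corcuera (1995) studied an intrinsic bias, which does not depend on the parameterization, and Smith (2005) evaluated it for the sample covariance matrix. Lauritzen (1987) asked which metrics and skewness tensors come from statistical models. Lê (2005) showed that on compact manifolds all of them come from multinomial models. Normal models are more restricted, since the largest standardized skewness of a score is $2\sqrt2$ in every dimension (see Cortés Oyarce and Petrache, 2026, Proposition 4.8). Summed over $p$ directions, this bounds the intrinsic bias by $2p/\sqrt{8n}$ standard errors. We know of no sharper bound, and of no converse for normal models.

In this paper we replace $2p$ by the best constant $c_p$, which is less than $p+3/2$. We then show that, locally and away from the case of equality, this inequality is the only relation between information and bias in the class of Patriota and Lemonte. On a prescribed compact set we prove the converse with the slightly smaller constant $p+1$. Both constructions use responses of large dimension. They show how far the formula can be simplified to one that uses only the information, and how little a penalized likelihood may achieve.

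The paper is organized as follows. Section 2 specifies the model and splits the bias into two parts. Section 3 derives the bounds, and Section 4 constructs models with prescribed information and bias. Section 5 gives the consequences for bias correction. Section 6 contains an empirical illustration, and Section 7 concludes.

## 2 Model specification

Let $Y_1,\dots,Y_n$ be independent, with
$$Y_i\sim\mathcal N_q(\mu_i(\theta),\Sigma_i(\theta)),\tag{1}$$
where $\theta$ ranges over an open subset of $\mathbb R^p$. The functions $\mu_i$ and $\Sigma_i$ are three times continuously differentiable, each $\Sigma_i$ is positive definite, and $\theta$ is identifiable. Let $K_i$ be the information matrix of $Y_i$. We assume that $K=\sum_iK_i$ is positive definite, and write $\kappa^{r,s}$ for the entries of $K^{-1}$. The tensor of third cumulants of the total score is denoted by $T=(T_{trs})$.

For a vector $x$, put
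$$\|x\|_K=(x^\top Kx)^{1/2}=\sup_{a\ne0}\frac{|a^\top x|}{(a^\top K^{-1}a)^{1/2}} .$$
Applied to a bias vector, this is the largest ratio of bias to asymptotic standard error among linear functions of $\theta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

Let $\partial_v$ be the derivative in the direction $v\in\mathbb R^p$, and define
$$Z_i(v)=\begin{pmatrix}C&a\\a^\top&0\end{pmatrix},\qquad C=\Sigma_i^{-1/2}(\partial_v\Sigma_i)\Sigma_i^{-1/2},\quad a=\Sigma_i^{-1/2}\partial_v\mu_i .$$
This bordered matrix comes from the embedding of Calvo and Oller (1990). The score of $Y_i$ in the direction $v$ is $a^\top\xi+\frac12(\xi^\top C\xi-\operatorname{tr}C)$, with $\xi$ standard normal. Its variance is $|a|^2+\frac12\operatorname{tr}C^2$ and its third cumulant is $3a^\top Ca+\operatorname{tr}C^3$. Hence, with $Z(v)=\operatorname{diag}\{Z_1(v),\dots,Z_n(v)\}$,
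$$v^\top Kv=\tfrac12\operatorname{tr}Z(v)^2,\qquad T(v,v,v)=\operatorname{tr}Z(v)^3.\tag{2}$$

Throughout, $B$ is the second-order bias evaluated by Patriota and Lemonte (2009). It is a term of an asymptotic expansion, and we make no claim about exact moments. Let $\kappa_{ts}$ and $\kappa_{tsr}$ be the expected second and third derivatives of the log-likelihood. Then
$$(KB)_t=\sum_{r,s}\kappa^{r,s}\bigl(\partial_r\kappa_{ts}-\tfrac12\kappa_{tsr}\bigr).$$
The Bartlett identities give $\kappa_{ts}=-K_{ts}$ and
$$2\kappa_{tsr}=T_{tsr}-\partial_rK_{ts}-\partial_sK_{tr}-\partial_tK_{sr}.$$
Substitution yields the known decomposition (Amari, 1985)
$$B=B_K-\tfrac14K^{-1}\tau,\tag{3}$$
where
$$(KB_K)_t=\sum_{r,s}\kappa^{r,s}\bigl(\tfrac14\partial_tK_{rs}-\tfrac12\partial_rK_{ts}\bigr),\qquad \tau_t=\sum_{r,s}\kappa^{r,s}T_{trs}.$$
We call $\tau$ the contraction of $T$ by $K$. The vector $B_K$ depends only on the information function. The difference $B-B_K$ is the leading term of the intrinsic bias. If the covariances are known, then $T=0$ and $B=B_K$.

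Taking $n$ independent copies of one observation multiplies $K$ and $T$ by $n$ and divides $B$ and $B_K$ by $n$. It therefore divides $\|B-B_K\|_K$ by $\sqrt n$.

## 3 Bounds for the intrinsic bias

Fix $\theta$. Choose a $K$-orthonormal basis $v_1,\dots,v_p$ such that $K^{-1}\tau$ is a nonnegative multiple of $v_1$. By (2), the symmetric matrices $X_r=Z(v_r)/\sqrt2$ are orthonormal in the Frobenius inner product. By polarization in (2), and by (3),
$$\|B-B_K\|_K=\frac{F}{\sqrt8},\qquad F=2\sum_{r=1}^p\operatorname{tr}(X_1X_r^2).\tag{4}$$

We shall use the maximum principle of Fan (1949). The sum of a quadratic form over $k$ orthonormal vectors is at most the sum of its $k$ largest eigenvalues. If equality holds, the vectors lie in the span of the eigenvectors whose eigenvalues are at least the $k$th largest.

For $X=\operatorname{diag}(x_1,x_2,\dots)$, the relevant form on symmetric matrices is
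$$Q_X(U)=2\operatorname{tr}(XU^2)=\sum_{i,j}(x_i+x_j)U_{ij}^2 .$$
Its eigenvalues are $x_i+x_j$ for $i\le j$. A selection of eigenvalues is thus a graph, with a loop for each selected pair $(i,i)$. Their sum is $\sum_id_ix_i$, where $d$ is the degree vector and a loop has degree two. This leads to a counting problem of the kind studied by Ahlswede and Katona (1978).

**Lemma 1.** *Consider a graph with $m\ge1$ loops and $e$ ordinary edges, none repeated, and put $k=m+e$. Call it a star if $m=1$ and the ordinary edges, if any, have a common vertex. If it is not a star, then $|d|^2\le(k+1)^2$, except that the bound is $18$ for $(m,e)=(2,1)$ and $26$ for $(m,e)=(2,2)$. In all cases, $|d|^2\le k(k+3)$.*

*Proof.* Let $\delta_i$ be the degrees without loops, and let $\nu$ be the number of pairs of disjoint ordinary edges. Counting adjacent pairs gives $\sum\delta_i^2=e(e+1)-2\nu$. Hence
$$|d|^2=e(e+1)-2\nu+4m+4\sum_{i\text{ with a loop}}\delta_i .$$
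For a star this is at most $e^2+5e+4=k(k+3)$.

Suppose that $m=1$ and the graph is not a star. Then $e\ge2$ and $D=\max\delta_i\le e-1$. An edge that avoids a given vertex of degree $D$ meets at most two of the edges at that vertex, so $\nu\ge D-2$. Therefore
$$|d|^2\le e^2+e+2D+8\le e^2+3e+6\le(k+1)^2.$$

Suppose that $m\ge2$. At most $e'=\min\{e,m(m-1)/2\}$ edges join two vertices with loops, so the sum over those vertices is at most $e+e'$. This gives
$$(k+1)^2-|d|^2\ge(2m-3)e+(m-1)^2-4e'.$$
The right side is nonnegative for $m\ge3$. For $m=2$ it is nonnegative unless $e=1$ or $e=2$, where it equals $-2$ and $-1$. These are the two exceptions. All the bounds obtained are at most $k(k+3)$. ∎

We first treat the general model (1). Let $U_1,\dots,U_k$ be orthonormal symmetric matrices, and let $X$ be symmetric with $\|X\|_F=1$. The largest eigenvalue of $Q_X$ corresponds to a loop. Fan's principle and Lemma 1 therefore give $\sum_rQ_X(U_r)\le\sqrt{k(k+3)}$. Maximizing over $X$, we obtain
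$$\Bigl\|2\sum_{r=1}^kU_r^2\Bigr\|_F\le\sqrt{k(k+3)}.\tag{5}$$

Let $w_{i1},\dots,w_{ip}$ be the eigenvalues of $K^{-1}K_i$, and let $h=\max_{i,r}w_{ir}$ be the largest leverage. Note that $\sum_{i,r}w_{ir}=p$. Write $X_{ir}$ for the $i$th diagonal block of $X_r$, and put $M_i=2\sum_rX_{ir}^2$. By the Cauchy–Schwarz inequality, $F^2\le\sum_i\|M_i\|_F^2$.

The Gram matrix of $X_{i1},\dots,X_{ip}$ has eigenvalues $w_{ir}$. Diagonalizing it gives orthonormal matrices $U_{ir}$, one for each positive eigenvalue, such that
$$M_i=2\sum_rw_{ir}U_{ir}^2=\int_0^h2\sum_{r:\,w_{ir}>s}U_{ir}^2\,ds .$$
Let $k_i(s)\le p$ be the number of terms in the inner sum. By (5),
$$\|M_i\|_F^2\le h\int_0^hk_i(s)\{k_i(s)+3\}\,ds\le h(p+3)\sum_rw_{ir}.$$

There is also a bound in terms of $q$. The squares of an orthonormal basis of the symmetric matrices of order $q+1$ sum to $\frac12(q+2)I$. Hence $0\preceq M_i\preceq h(q+2)I$, and
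$$\|M_i\|_F^2\le h(q+2)\operatorname{tr}M_i=h(2q+4)\sum_rw_{ir}.$$
Summing over $i$ and using (4) proves the first theorem.

**Theorem 1.** *In every model (1), at every $\theta$,*
$$\|B-B_K\|_K^2\le\frac{ph}{8}\,\min\{p+3,\,2q+4\}.$$

The bound does not involve the second derivatives of $\mu_i$ or $\Sigma_i$. However large those derivatives make the bias, their whole contribution is contained in $B_K$.

We now find the exact maximum of $F$ over orthonormal systems. Define
$$s_p=\max\bigl\{2x^3+2(p-1)y^3+(p-1)(x+y):\ x^2+(p-1)y^2=1\bigr\},\tag{6}$$
and put
$$c_p=s_p\quad(p\ne3),\qquad c_3=\sqrt{18}.$$
Clearly $s_1=2$. For $p\ge2$, a small positive $y$ shows that $s_p>p+1$. The point $(x,y)=(37/38,5/38)$ shows that $s_4>5.17>\sqrt{26}$.

For $p=1$ we have $F=2\operatorname{tr}X_1^3\le2$, so let $p\ge2$. Take $X_1=\operatorname{diag}(x_1,x_2,\dots)$ with decreasing entries. The restriction of $Q_{X_1}$ to the orthogonal complement of $X_1$ has an orthonormal eigenbasis with two kinds of elements. Some are diagonal matrices. The others are the matrices $(E_{ij}+E_{ji})/\sqrt2$ for $i<j$, where $E_{ij}$ is a matrix unit.

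Select $p-1$ elements of this basis with the largest eigenvalues. Suppose that $m-1$ of them are diagonal and $e$ are off-diagonal. By Fan's principle, $F$ is at most the sum of $Q_{X_1}$ over $X_1$ and the selected elements. The $m$ diagonal matrices in this list contribute at most $2(x_1+\dots+x_m)$, again by Fan's principle. Thus
$$F\le\sum_id_ix_i\le|d|\tag{7}$$
for a graph with $m$ loops and $e=p-m$ ordinary edges. If this graph is not a star, Lemma 1 gives $F\le c_p$, with strict inequality when $p\neq3$.

If the graph is a star, we keep the exact value of $Q_{X_1}(X_1)$. After relabelling the vertices,
$$F\le S(x)=2\sum_ix_i^3+(p-1)x_1+x_2+\dots+x_p .$$
Consider a maximizer of $S$ on the unit sphere. Its entries are nonnegative. Those with $i>p$ vanish, because replacing $(x_1,x_i)$ by $((x_1^2+x_i^2)^{1/2},0)$ would otherwise increase $S$.

We claim that $x_2=\dots=x_p$. We may assume $p\ge3$. Then $x_1$ is the largest entry, since otherwise an exchange would increase $S$. The Lagrange equations are
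$$6x_1^2+p-1=\lambda x_1,\qquad 6x_i^2+1=\lambda x_i\quad(2\le i\le p).$$
If two of $x_2,\dots,x_p$ differ, their product is $1/6$, so some $x_i>1/\sqrt6$. The function $6t+1/t$ increases for $t>1/\sqrt6$. Hence
$$\lambda=6x_1+\frac{p-1}{x_1}>6x_1+\frac1{x_1}\ge6x_i+\frac1{x_i}=\lambda,$$
a contradiction. The maximum of $S$ is therefore $s_p$.

For $p=3$, a maximizer in (6) has $x\ge y\ge0$, so $s_3\le4x+2y\le\sqrt{18}$. The first inequality is an equality only if $y=0$ or $y=x$, and the second only if $x=4y$. Thus $s_3<c_3$, and $F\le c_p$ in all cases.

The value $c_p$ is attained. For $p\ne3$, take a maximizer in (6) and the matrices of order $p$
$$X_1=\operatorname{diag}(x,y,\dots,y),\qquad X_r=(E_{1r}+E_{r1})/\sqrt2\quad(2\le r\le p).$$
For $p=3$, take an orthonormal basis of the symmetric matrices of order two, with $X_1=I/\sqrt2$. In either case put $Z_*(v)=\sqrt2\sum_rv_rX_r$, where the $v_r$ now denote the coordinates of $v$. The model
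$$\mathcal N(0,\,I+Z_*(\theta))\tag{8}$$
has $K=I$ and $F=c_p$ at $\theta=0$.

It remains to examine equality. Suppose that $F=c_p$, with $p\ge2$ and $p\ne3$. Every selection of the largest eigenvalues must give a star, so no diagonal eigenvector can be selected. The equality case of Fan's principle then shows that $X_2,\dots,X_p$ have zero diagonal. Moreover $\operatorname{tr}X_1=x+(p-1)y>0$ for one of the finitely many maximizers in (6).

If $p=3$, equality in (7) forces $d=(3,3,0,\dots)$, and so $X_1=\operatorname{diag}(1,1,0,\dots)/\sqrt2$. The largest eigenvalue of $Q_{X_1}$ is then $\sqrt2$, and all three matrices must lie in its eigenspace, the leading $2\times2$ block. If $p=1$, then $X_1$ is a projection of rank one.

In every case, $\operatorname{tr}X_r=0$ for $r\ge2$, and $\operatorname{tr}X_1$ belongs to a finite set of positive numbers. For one observation, $\operatorname{tr}Z(v)=\partial_v\log\det\Sigma$. Comparing the two sides on the chosen basis gives
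$$\tau=\frac{c_p}{\operatorname{tr}X_1}\,\nabla\log\det\Sigma .$$
If equality holds on a connected open set, the factor is constant there by continuity. We have proved the following theorem.

**Theorem 2.** *If the observations in (1) are identically distributed, then*
$$\|B-B_K\|_K\le\frac{c_p}{\sqrt{8n}}.\tag{9}$$
*For every $p$, equality holds in model (8) at $\theta=0$. If equality holds throughout a connected open set, then $K(B-B_K)$ is a constant multiple of $\nabla\log\det\Sigma_1$ on that set.*

Applying Theorem 1 to (8) gives $c_p\le\sqrt{p(p+3)}$. The first three constants are $c_1=2$, $c_2=16/(3\sqrt3)$ and $c_3=3\sqrt2$. Numerically, $c_4\approx5.177$ and $c_5\approx6.209$. The exceptional case $p=3$ is the bivariate normal model with known mean and unrestricted covariance matrix, which attains (9) at every point.

## 4 Models with prescribed information and bias

In this section $n=1$ and the response dimension is free. A function on a compact set $\Theta\subset\mathbb R^p$ is called smooth if it is infinitely differentiable on a neighbourhood of $\Theta$. A *normal family* has a smooth mean and a smooth positive definite covariance. It is a *model* if it is also identifiable and has positive definite information. Stacking independent families adds their information matrices and their skewness tensors.

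We use the embedding theorem of Nash (1956, Theorem 2). Every compact smooth Riemannian manifold of dimension $p$ has a smooth isometric embedding in any given ball of $\mathbb R^N$, where $N=p(3p+11)/2$. A metric near $\Theta$ extends to the $p$-sphere by a cutoff. Hence, for every smooth positive definite matrix function $G$, there is a smooth injective map $f$ into $\mathbb R^N$, with $\sup|f|$ as small as we wish, such that
$$|\partial_vf|^2=v^\top Gv\quad\text{near }\Theta .$$
We call $f$ a Nash map for $G$.

The next lemma turns an approximate solution into an exact one. The idea of adjusting the skewness and the metric in separate factors is that of Lê (2005).

**Lemma 2.** *There is a constant $a_p>0$ with the following property. Let $K$ and $T$ be a smooth symmetric matrix and a smooth symmetric three-index tensor on $\Theta$. Suppose that, for some $\delta>0$, a normal family has information $K^0$ and skewness tensor $T^0$ with*
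$$K-K^0\succ\delta I,\qquad \max_{r,s,t}|T_{rst}-T^0_{rst}|<a_p\delta^{3/2}\quad\text{on }\Theta .$$
*Then some normal model has information $K$ and skewness tensor $T$ near $\Theta$.*

*Proof.* Define $\epsilon>0$ by $(N+2p)\epsilon^2=\delta/2$, and define $a_p$ by $a_p\delta^{3/2}=6\epsilon^3/p$. Let $D_r$ be the symmetric matrix with entries $T_{rst}-T^0_{rst}$. Its operator norm is less than $6\epsilon^3$. For each $r$ and each sign $\sigma=\pm1$, the matrix
$$G_{r\sigma}=\epsilon^2I+\frac{\sigma}{6\epsilon}D_r$$
is therefore positive definite near $\Theta$.

Let $f_{r\sigma}$ be a Nash map for $\exp(\sigma\epsilon\theta_r)G_{r\sigma}$, and consider the family
$$\mathcal N_N\bigl(f_{r\sigma}(\theta),\ \exp(\sigma\epsilon\theta_r)I\bigr).$$
By (2), its information and skewness in the direction $v$ are
$$\tfrac12N\epsilon^2v_r^2+v^\top G_{r\sigma}v\qquad\text{and}\qquad \sigma N\epsilon^3v_r^3+3\sigma\epsilon v_r\,v^\top G_{r\sigma}v .$$
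Summed over $r$ and $\sigma$, the information is $(N+2p)\epsilon^2|v|^2=\delta|v|^2/2$. The skewness sums to $\sum_rv_r\,v^\top D_rv=(T-T^0)(v,v,v)$.

Stack these $2p$ families with the given one. Finally, add $\mathcal N_N(f(\theta),I)$, where $f$ is a Nash map for $K-K^0-\delta I/2$. This last family supplies the missing information and has no skewness. Since $f$ is injective, the result is identifiable. ∎

Suppose that $K$ and $T$ are smooth near $\theta_0$, and that a linear map $Z$ into symmetric matrices satisfies
$$\tfrac12\operatorname{tr}Z(v)^2<v^\top K(\theta_0)v,\qquad \operatorname{tr}Z(v)^3=T(\theta_0)(v,v,v)\quad(v\ne0).\tag{10}$$
By continuity, the family $\mathcal N(0,I+Z(\theta-\theta_0))$ satisfies the hypotheses of Lemma 2 on a small closed ball about $\theta_0$. So $K$ and $T$ come from a normal model near $\theta_0$. By (2), condition (10) with a weak inequality is necessary. Apart from this boundary case, the local form of Lauritzen's question for normal models reduces to an algebraic condition at one point.

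Now let a smooth positive definite $K$ and a smooth vector function $B$ be given. In view of (3), put $\tau=-4K(B-B_K)$. For any symmetric tensor $T^0$ whose contraction by $K$ is $\tau^0$, the tensor
$$T_{trs}=T^0_{trs}+\frac{\omega_tK_{rs}+\omega_rK_{ts}+\omega_sK_{tr}}{p+2},\qquad\omega=\tau-\tau^0,\tag{11}$$
has contraction $\tau$.

Suppose that $\|B-B_K\|_K<c_p/\sqrt8$ at $\theta_0$. At that point, $|K^{-1/2}\tau|=\sqrt2c_p\rho^3$ for some $\rho\in[0,1)$. With $Z_*$ from (8), put
$$Z(v)=\rho\,Z_*\bigl(OK(\theta_0)^{1/2}v\bigr),$$
where $O$ is orthogonal. Let $T^0$ be the constant tensor defined by $\operatorname{tr}Z(v)^3$. The contraction of $\operatorname{tr}Z_*(v)^3$ by $I$ has length $\sqrt2c_p$, so $O$ can be chosen to make $\tau^0=\tau$ at $\theta_0$. The tensor (11) then satisfies (10). Hence $K$ and $B$ come from a normal model near $\theta_0$.

On a prescribed compact set, the direction of $\tau$ may turn and a linear family no longer suffices. We use rapid oscillations, in the spirit of Nash (1954). They make an arbitrary vector field, which need not be a gradient, approximately equal to the derivative of a matrix along a moving eigenvector.

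**Lemma 3.** *Let $\alpha:\Theta\to\mathbb R^p$ be smooth and let $\epsilon>0$. There are a smooth real unit vector $u(\theta)$ and a smooth real symmetric matrix $H(\theta)$, of some finite dimension, such that on $\Theta$*
$$\|H\|_F\le\epsilon,\qquad\|\partial_vH-(\alpha^\top v)\,uu^\top\|_F\le\epsilon|v| .$$

*Proof.* Fix an integer $m$ and numbers $\eta,\lambda>0$. Choose smooth real functions $\chi_1,\dots,\chi_J$ with $\sum_a\chi_a^2=1$ near $\Theta$, and constant vectors $\alpha_a$ with $|\alpha-\alpha_a|\le\eta$ on the support of $\chi_a$.

Let $g_{ja},g'_{ja}$, for $1\le j\le m$ and $1\le a\le J$, be an orthonormal basis of $\mathbb R^{2mJ}$. With $\mathrm i=\sqrt{-1}$, put
$$\psi_j=\sum_a\chi_a(\theta)\exp(\mathrm ij\lambda\,\alpha_a^\top\theta)\,\frac{g_{ja}+\mathrm ig'_{ja}}{\sqrt2},\qquad\psi_{-j}=\overline{\psi_j}.$$
These $2m$ complex vectors are orthonormal at every $\theta$. They satisfy
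$$|\partial_v\psi_j-\mathrm ij\lambda(\alpha^\top v)\psi_j|\le(m\lambda\eta+L)|v|,\tag{12}$$
where $L$ depends only on the functions $\chi_a$.

With $j$ and $l$ ranging over $\{\pm1,\dots,\pm m\}$, define
$$u=\frac1{\sqrt{2m}}\sum_j\psi_j,\qquad H=\frac1{2m}\sum_{j\ne l}\frac{\psi_j\psi_l^*}{\mathrm i\lambda(j-l)} .$$
The vector $u$ is real and has unit length. The exchange $(j,l)\mapsto(l,j)$ shows that $H$ is Hermitian, and $(j,l)\mapsto(-j,-l)$ shows that it is real. Also $\|H\|_F\le2m/\lambda$. By (12),
$$\Bigl\|\partial_vH-\frac{\alpha^\top v}{2m}\sum_{j\ne l}\psi_j\psi_l^*\Bigr\|_F\le4m\Bigl(m\eta+\frac L\lambda\Bigr)|v| .$$
The matrix $(2m)^{-1}\sum_{j\ne l}\psi_j\psi_l^*$ differs from $uu^\top$ by $(2m)^{-1}\sum_j\psi_j\psi_j^*$, whose Frobenius norm is $(2m)^{-1/2}$. Choose first $m$ large, then $\eta$ small, and then $\lambda$ large. ∎

Suppose now that $\|B-B_K\|_K<(p+1)/\sqrt8$ on $\Theta$. Define $\rho(\theta)\in[0,1)$ by $|K^{-1/2}\tau|=\sqrt2(p+1)\rho^3$. Where $\tau\ne0$, put
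$$z=\frac{\tau}{|K^{-1/2}\tau|},\qquad\alpha=\sqrt2\rho z,\qquad G=\rho^2(K-zz^\top).$$
Where $\tau=0$, set $\alpha=0$ and $G=0$. Both functions are continuous, $G$ is positive semidefinite, and $\frac12\alpha\alpha^\top+G=\rho^2K$. The cubic form
$$(\alpha^\top v)^3+3(\alpha^\top v)\,v^\top Gv\tag{13}$$
has contraction
$$(\alpha^\top K^{-1}\alpha+\operatorname{tr}K^{-1}G)\,\alpha+2GK^{-1}\alpha=(p+1)\rho^2\alpha=\tau .$$
By compactness, we can fix $\delta>0$ with $(1-\rho^2)K\succ2\delta I$ on $\Theta$.

Given a small $\epsilon>0$, choose a smooth $\tilde\alpha$ and a smooth positive definite $\tilde G$ within $\epsilon$ of $\alpha$ and $G$, uniformly on $\Theta$. Take $u$ and $H$ from Lemma 3 applied to $\tilde\alpha$. Then take a Nash map $f$ for $\tilde G$ so small that $|f|\le\epsilon$ and $|f|\,|\partial_vu|\le\epsilon|v|$. Consider the zero-mean family with covariance
$$\Sigma=\begin{pmatrix}I+H&uf^\top\\fu^\top&I\end{pmatrix}.$$
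Since $\|\Sigma-I\|_F=O(\epsilon)$, this matrix is positive definite, and
$$\Sigma^{-1/2}(\partial_v\Sigma)\Sigma^{-1/2}=\begin{pmatrix}(\tilde\alpha^\top v)uu^\top&u(\partial_vf)^\top\\(\partial_vf)u^\top&0\end{pmatrix}+O(\epsilon|v|)$$
in the Frobenius norm. The implied constants depend on bounds for $\alpha$ and $G$, but not on the dimension.

Now use (2) and the inequality $|\operatorname{tr}(A_1A_2A_3)|\le\prod_j\|A_j\|_F$. The family has information $K^0=\rho^2K+O(\epsilon)$, and its skewness tensor $T^0$ is within $O(\epsilon)$ of (13). Thus $\tau-\tau^0=O(\epsilon)$, and the smooth tensor (11) satisfies $T-T^0=O(\epsilon)$. For small $\epsilon$, Lemma 2 applies on $\Theta$. This completes the proof of the converse theorem.

**Theorem 3.** *Let $K$ be a smooth positive definite $p\times p$ matrix function, and let $B$ be a smooth vector function.*

*(a) If $\|B-B_K\|_K<c_p/\sqrt8$ at $\theta_0$, then some normal model of finite response dimension has information $K$ and second-order bias $B$ on a neighbourhood of $\theta_0$.*

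*(b) If $\|B-B_K\|_K<(p+1)/\sqrt8$ on a compact set $\Theta$, then a single such model has information $K$ and second-order bias $B$ on a neighbourhood of $\Theta$.*

*A sample of $n$ independent copies has information $nK$ and second-order bias $B/n$.*

For $p\ge2$, the strict inequality in (a) cannot be weakened. Take $K=I$, so that $B_K=0$, and
$$B=\frac{c_p}{\sqrt8}\,(\cos\theta_1,\sin\theta_1,0,\dots,0)^\top .$$
This field is not a gradient on any open set, so Theorem 2 excludes it.

## 5 Limits to simpler bias corrections

We continue to write $K$ and $B$ for the quantities of one observation.

First, consider corrections $\widehat\theta-A(\widehat\theta)/n$ in which $A(\theta_0)$ is determined by the information function on arbitrarily small neighbourhoods of $\theta_0$. For example, $A$ may use any number of derivatives of $K$. The remaining second-order bias is $(B-A)/n$.

Among normal models with information $K$ near $\theta_0$, Theorem 2 confines $B(\theta_0)$ to the closed ball of radius $c_p/\sqrt8$ about $B_K(\theta_0)$. Theorem 3(a) shows that every point of the open ball occurs. The triangle inequality, with equality in the direction opposite to $A-B_K$, gives the next result.

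**Corollary 1.** *Fix a smooth positive definite $K$ near $\theta_0$ and a vector $A$. Over normal models of any response dimension that have information $K$ on some neighbourhood of $\theta_0$,*
$$\sup\|B(\theta_0)-A\|_K=\frac{c_p}{\sqrt8}+\|A-B_K(\theta_0)\|_K .$$

Thus $B_K$ is the unique minimax correction of this kind. Its worst-case remaining bias is exactly $c_p/\sqrt{8n}$ standard errors, whatever the information function.

Second, consider maximizing $\ell(\theta)+\phi(\theta)$, where $\ell$ is the log-likelihood and $\phi$ is a smooth penalty that does not depend on the data. The penalty may depend on the whole model. This class includes the Jeffreys penalty and all posterior modes under smooth positive priors. The second-order bias is $(B+K^{-1}\nabla\phi)/n$ (Firth, 1993).

Let $p\ge2$ and $0<b<(p+1)/\sqrt8$, and let $\Theta$ be the closed unit ball. Theorem 3(b) gives a normal model with
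$$K=I,\qquad B=b\,(-\theta_2,\theta_1,0,\dots,0)^\top .$$
On the unit circle of the first two coordinates, $B$ is tangent to the circle and has length $b$. At a point where $\phi$ is largest on that circle, $\nabla\phi$ is orthogonal to $B$. Also, $B$ has zero divergence and is tangent to the boundary of $\Theta$, so $\int_\Theta B^\top\nabla\phi=0$. We obtain the following.

**Corollary 2.** *For $p\ge2$ and $0<b<(p+1)/\sqrt8$, there is a normal model on the closed unit ball $\Theta$, with $K=I$, such that every smooth data-free penalty satisfies*
$$\max_\Theta|B+\nabla\phi|\ge\max_\Theta|B|=b,\qquad \int_\Theta|B+\nabla\phi|^2=\int_\Theta|B|^2+\int_\Theta|\nabla\phi|^2 .$$

In this model no penalty improves on the unpenalized MLE by either criterion, although the correction of Patriota and Lemonte removes the whole second-order bias. By Theorem 2, a model with constant information cannot have $\|B\|_K>c_p/\sqrt8$. The example is therefore the worst possible among such models, up to the factor $c_p/(p+1)\le3\sqrt2/4<1.07$.

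The corollary does not restrict Firth's adjusted score equations, which need not be gradients. Nor does it restrict data-dependent penalties such as those of Kosmidis and Lunardon (2024).

Third, take any regular model, normal or not, with smooth information $K$ and smooth bias $B$. A group of $k$ observations has information $kK$ and bias $B/k$. Theorems 2 and 3(b) give the last consequence.

**Corollary 3.** *Let $\Theta$ be compact and put $R=\max_\Theta\|B-B_K\|_K$. The pair $(kK,B/k)$ is the information and bias of one observation from a normal model near $\Theta$ if $k>8R^2/(p+1)^2$. It is not if $k<8R^2/c_p^2$.*

After this grouping of observations, the formula of Patriota and Lemonte produces every smooth Cox–Snell bias on a compact set, together with its information function.

## 6 An empirical illustration

The main example of Patriota and Lemonte (2009) is the errors-in-variables model
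$$Y_i=\alpha+\beta x_i+e_i,\qquad X_i=x_i+u_i,$$
with independent normal $x_i$, $e_i$ and $u_i$, and with $\sigma_u^2$ known. The parameter $\theta=(\alpha,\beta,\mu_x,\sigma_x^2,\sigma^2)^\top$ is a coordinate system on an open subset of the full bivariate normal family.

In the full $q$-variate family, summing the squares of the matrices $Z$ over an orthonormal basis gives $\tau^\top v=(q+2)\operatorname{tr}(\Sigma^{-1}\partial_v\Sigma)$. For a sample of size $n$, the vector $B-B_K$ thus leaves the mean fixed and changes $\Sigma$ by $-(q+2)\Sigma/(2n)$. For $q=2$, the chain rule gives
$$B-B_K=\frac2n\Bigl(-\frac{\mu_x\beta\sigma_u^2}{\sigma_x^2},\ \frac{\beta\sigma_u^2}{\sigma_x^2},\ 0,\ -\sigma_x^2-\sigma_u^2,\ -\sigma^2-\beta^2\sigma_u^2\Bigr)^\top,$$
and $\|B-B_K\|_K=2/\sqrt n$ at every parameter value. The bound (9) for $p=5$ is about $2.195/\sqrt n$. This model therefore reaches 91% of the largest intrinsic bias possible for identically distributed normal observations with five parameters.

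Table 1 applies the decomposition to the corn yield data of Fuller (1987, p. 18), for which $n=11$ and $\sigma_u^2=57$. The estimates and the values of $B$ are those reported by Patriota and Lemonte.

**Table 1.** Decomposition of the estimated second-order biases.

| Parameter | MLE | $B$ | $B_K$ | $B-B_K$ |
|---|---:|---:|---:|---:|
| $\alpha$ | 66.86 | −2.53 | −1.09 | −1.44 |
| $\beta$ | 0.4331 | 0.0359 | 0.0155 | 0.0204 |
| $\mu_x$ | 70.64 | 0 | 0 | 0 |
| $\sigma_x^2$ | 220.14 | −25.19 | 25.19 | −50.39 |
| $\sigma^2$ | 38.41 | −10.33 | −1.41 | −8.93 |

The intrinsic part has length $0.60$ standard errors, against an upper bound of $0.66$. The minimax correction based on the information alone would remove less than half of the bias of the slope, and it would move the estimate of $\sigma_x^2$ in the wrong direction.

## 7 Conclusions

For identically distributed observations from a normal model with general parameterization, the information function determines the second-order bias to within $c_p/\sqrt{8n}$ standard errors, and this constant is exact. If the response dimension is free, every smooth bias function strictly inside the bound occurs locally. The formula of Patriota and Lemonte therefore cannot be reduced to one in the information alone. For $p\ge2$, it also cannot in general be replaced by a data-free penalty, even approximately.

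Two questions remain. For $p\ge2$, we have not determined the largest constant for which Theorem 3(b) holds; it lies between $p+1$ and $c_p$. We have also not described the attainable biases for a fixed response dimension $q$, where Theorem 1 gives a further restriction when $q$ is small relative to $p$.
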